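# A SHORT CONVERGENCE PROOF AND A CORRECTION FOR A SUBGRADIENT EXTRAGRADIENT METHOD IN CERTAIN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu, Chidume, Kitkuan and Kumam stated a strong convergence theorem for an extragradient method with step size $\zeta$ in uniformly smooth, $p$-uniformly convex Banach spaces, $p\ge2$. The method seeks a solution of a Lipschitz monotone variational inequality that is fixed by a relatively nonexpansive mapping. We give a short proof of their theorem for $p=2$ and $0<\zeta<1$, and show that it is false for all other parameter values. The same proof yields two corrected versions for every $p\ge2$ and $0<\zeta<1$. One keeps the method and assumes a relative Lipschitz condition. The other keeps the original hypotheses and adds a safeguard to the method.

**Keywords.** Halpern iteration; Relatively nonexpansive mapping; Three-point inequality; Variational inequality.

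## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone on $C$, that is, $\langle x-y,Ax-Ay\rangle\ge0$ for $x,y\in C$. We write $VI(C,A)$ for the set of points $w\in C$ solving the variational inequality
$$\langle v-w,Aw\rangle\ge0,\quad\forall\,v\in C.\tag{1.1}$$

For Lipschitz $A$, Korpelevich's extragradient method [1] approaches (1.1) with two projections per step. Censor, Gibali and Reich [2] showed that the second can be taken onto a half-space. Strong convergence was obtained, by adding a Halpern anchor, by Kraikaew and Saejung [3] in Hilbert spaces and by Cai et al. [4] in uniformly smooth, 2-uniformly convex spaces.

Adamu et al. [5, Theorem 3.1] included a relatively nonexpansive mapping and considered method (3.1) below. They asserted its strong convergence to a common solution in uniformly smooth, $p$-uniformly convex spaces, for every $p\ge2$, every $L$-Lipschitz $A$ monotone on $C$, and $0\le\zeta<d_p/(pL)$. Here $d_p$ is the convexity constant in (2.1).

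**Remark 1.1.** This assertion cannot be proved as printed. It fails in every nonzero space of this kind when $p>2$, when $\zeta=0$, and when $\zeta\ge1$ (Proposition 3.1). We prove it in all remaining cases, namely $p=2$ and $0<\zeta<1$, and need only $\zeta<d_2/L$. For $p>2$ we change either the hypothesis on $A$ (Theorem 3.1(ii)) or the method (Theorem 3.2).

The usual argument for results of this type appears in [5] and, in abstract form, in Aoyama, Kimura and Kohsaka [6]. It bounds the iterates, uses a uniform convexity inequality in $E^*$ to control the fixed point residual, and linearizes the anchor term. It then separates two cases by Maingé's lemma [7]. The sequence lemmas of [8, 9] package the case distinction but leave the other estimates to be done. A related lemma was recently used in $\mathbb R^n$ in [10].

We instead view all four updates as minimizations and apply the same three-point inequality to each. The anchor $u$ then contributes a difference of Bregman distances, $\phi(w,u)-\phi(z_n,u)$, where $w$ is a solution nearest to $u$. This difference is bounded above, and it is positive only when $z_n$ lies in a fixed bounded set. One weak compactness argument finishes the proof. No preliminary bound on the iterates, convexity inequality in $E^*$, case distinction or sequence lemma is needed. We also avoid the maximal monotonicity theorem used in [5] and the convexity of the solution set.

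Several ingredients are known. The three-point inequality is that of Chen and Teboulle [11]. Estimate (3.3) is the mirror-prox estimate of Nemirovski [12], in the form given by Cohen, Sidford and Tian [13], and (3.2) is their relative Lipschitz condition along the iterates. Absorbing a negative residual into the perturbation term of a recursion is a device from Hilbert space work on split problems; compare [14]. The safeguard adapts the separating half-space of Solodov and Tseng [15] and He [16].

## 2. Preliminaries

Throughout, $E$ is a uniformly smooth and $p$-uniformly convex real Banach space with $p\ge2$. In particular, $E$ is reflexive.

**Definition 2.1.** For $r>1$, the *duality map* $G_r:E\to E^*$ is determined by $\langle x,G_rx\rangle=\|x\|^r$ and $\|G_rx\|=\|x\|^{r-1}$.

We use the following textbook facts (see [17]). The function $\|\cdot\|^r$ is strictly convex and has derivative $rG_r$. The map $G_r$ is bijective and uniformly continuous on bounded sets.

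**Definition 2.2.** The *Bregman distance* of $\|\cdot\|^p$ is
$$\phi(v,x)=\|v\|^p-\|x\|^p-p\langle v-x,G_px\rangle .$$
As in [5], $d_p>0$ denotes the constant in Xu's formulation [18] of $p$-uniform convexity:
$$d_p\|v-x\|^p\le\phi(v,x),\quad\forall\,v,x\in E.\tag{2.1}$$

The function $\phi(\cdot,x)$ is convex, continuous and coercive. Hence it is weakly lower semicontinuous and attains its minimum on every nonempty weakly sequentially closed set $K$. When the minimizer is unique, as it is for convex $K$, we denote it by $\Pi_Kx$.

**Definition 2.3.** A map $S:E\to E$ with fixed point set $F(S)\neq\emptyset$ is *relatively nonexpansive* if

- $\phi(w,Sx)\le\phi(w,x)$ for all $w\in F(S)$ and $x\in E$;
- $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $z\in F(S)$.

The second condition shows that $F(S)$ is weakly sequentially closed.

**Lemma 2.1** (Minty [19])**.** *Let $A$ be continuous and monotone on $C$. A point $z\in C$ belongs to $VI(C,A)$ if and only if $\langle v-z,Av\rangle\ge0$ for all $v\in C$. In particular, $VI(C,A)$ is weakly closed.*

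*Proof.* Necessity follows from monotonicity. For sufficiency, replace $v$ by $z+t(v-z)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 2.2** (Three-point inequality [11])**.** *Let $K\subset E$ be nonempty, closed and convex, let $\xi\in E^*$, and let $h(v)=\|v\|^p-p\langle v,\xi\rangle+\mathrm{const}$. The minimizer of $h$ on $K$ is $m=\Pi_KG_p^{-1}\xi$. Among points of $K$, it is characterized by $\langle v-m,\xi-G_pm\rangle\le0$ for all $v\in K$. Moreover,*
$$\phi(v,m)\le h(v)-h(m),\quad\forall\,v\in K.\tag{2.2}$$

*Proof.* The function $h$ differs from $\phi(\cdot,G_p^{-1}\xi)$ by a constant, and the characterization is its first-order optimality condition. Finally, $h(v)-h(m)-\phi(v,m)=p\langle v-m,G_pm-\xi\rangle\ge0$. □

## 3. Main Results

Let $\{\vartheta_n\}\subset[0,1]$ satisfy $\vartheta_n\to0$ and $\sum_n\vartheta_n=\infty$. The method of [5] is
$$\begin{cases}
u,x_1\in E;\\
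y_n=\Pi_CG_p^{-1}(G_px_n-\zeta Ax_n);\\
C_n=\{v\in C:\langle v-y_n,G_px_n-\zeta Ax_n-G_py_n\rangle\le0\};\\
\rho_n=\Pi_{C_n}G_p^{-1}(G_px_n-\zeta Ay_n);\\
z_n=G_p^{-1}(\vartheta_nG_pu+(1-\vartheta_n)G_p\rho_n);\\
x_{n+1}=G_p^{-1}(\zeta G_px_n+(1-\zeta)G_pSz_n).
\end{cases}\tag{3.1}$$
With this definition, $C_n=C$ by Lemma 2.2. Writing $v\in E$ in the definition of $C_n$ gives the half-space of [2]. Our results hold for both readings. In either one, Lemma 2.2 shows that $C\subset C_n$ and that the four updates are the following minimizers.

| Point | Function minimized | Set |
|---|---|---|
| $y_n$ | $\phi(\cdot,x_n)+p\zeta\langle\cdot,Ax_n\rangle$ | $C_n$ |
| $\rho_n$ | $\phi(\cdot,x_n)+p\zeta\langle\cdot,Ay_n\rangle$ | $C_n$ |
| $z_n$ | $\vartheta_n\phi(\cdot,u)+(1-\vartheta_n)\phi(\cdot,\rho_n)$ | $E$ |
| $x_{n+1}$ | $\zeta\phi(\cdot,x_n)+(1-\zeta)\phi(\cdot,Sz_n)$ | $E$ |

Each of these functions has the form required for (2.2).

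**Theorem 3.1.** *Let $A:E\to E^*$ be continuous and monotone on $C$, let $S:E\to E$ be relatively nonexpansive, and let $\Omega:=F(S)\cap VI(C,A)\ne\emptyset$. Let $0<\zeta<1$, and assume one of the following:*

*(i) $p=2$, $A$ is $L$-Lipschitz on $E$, and $\zeta<d_2/L$;*

*(ii) $p\ge2$, and there is $\mu\in[0,1)$ such that, for every $n$,*
$$p\zeta\langle\rho_n-y_n,Ax_n-Ay_n\rangle\le\mu\big(\phi(\rho_n,y_n)+\phi(y_n,x_n)\big).\tag{3.2}$$

*Then the sequence $\{x_n\}$ given by (3.1) converges strongly to $\Pi_\Omega u$.*

*Proof.* Condition (i) implies (ii) with $\mu=\zeta L/d_2$, by $2ab\le a^2+b^2$ and (2.1). So assume (ii), and put
$$s_n=(1-\mu)\big(\phi(\rho_n,y_n)+\phi(y_n,x_n)\big)\ge0.$$

**Step 1.** The extragradient step has two properties:

(a) $\phi(w,\rho_n)\le\phi(w,x_n)-s_n$ for every $w\in VI(C,A)$.

(b) If $s_n\to0$ and $\rho_n\rightharpoonup z$ along a subsequence, then $x_n-\rho_n\to0$ along it and $z\in VI(C,A)$.

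For $v\in C$, inequality (2.2) for the first two rows of the table gives
$$\begin{aligned}
\phi(\rho_n,y_n)&\le\phi(\rho_n,x_n)-\phi(y_n,x_n)+p\zeta\langle\rho_n-y_n,Ax_n\rangle,\\
\phi(v,\rho_n)&\le\phi(v,x_n)-\phi(\rho_n,x_n)+p\zeta\langle v-\rho_n,Ay_n\rangle.
\end{aligned}$$
The two pairings sum to $\langle\rho_n-y_n,Ax_n-Ay_n\rangle+\langle v-y_n,Ay_n\rangle$. Adding, and using (3.2) and monotonicity, we get
$$\phi(v,\rho_n)\le\phi(v,x_n)-s_n+p\zeta\langle v-y_n,Av\rangle,\quad\forall\,v\in C.\tag{3.3}$$
Taking $v=w$ proves (a).

Along the subsequence in (b), inequality (2.1) gives $x_n-\rho_n\to0$ and $y_n\rightharpoonup z$, so $z\in C$. Since $\phi(v,\cdot)$ is uniformly continuous on bounded sets, (3.3) yields $\langle v-z,Av\rangle\ge0$ in the limit. Lemma 2.1 now proves (b).

**Step 2.** Properties (a) and (b) imply convergence.

Since $\Omega$ is weakly sequentially closed, $\phi(\cdot,u)$ has a minimizer $w$ on $\Omega$. Put
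$$a_n=\phi(w,x_n),\qquad b_n=\phi(w,u)-\phi(z_n,u),\qquad\alpha_n=(1-\zeta)\vartheta_n.$$
Inequality (2.2) for the last two rows of the table gives
$$\begin{aligned}
\phi(w,z_n)&\le\vartheta_nb_n+(1-\vartheta_n)\big(\phi(w,\rho_n)-\phi(z_n,\rho_n)\big),\\
a_{n+1}&\le\zeta\big(a_n-\phi(x_{n+1},x_n)\big)+(1-\zeta)\big(\phi(w,Sz_n)-\phi(x_{n+1},Sz_n)\big).
\end{aligned}\tag{3.4}$$
Using $\phi(w,Sz_n)\le\phi(w,z_n)$ and (a), we obtain
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n-r_n,\tag{3.5}$$
where
$$r_n=(1-\zeta)(1-\vartheta_n)\big(s_n+\phi(z_n,\rho_n)\big)+\zeta\phi(x_{n+1},x_n)+(1-\zeta)\phi(x_{n+1},Sz_n).$$

Fix $\varepsilon>0$. We claim that $\alpha_nb_n-r_n\le\alpha_n\varepsilon$ for all large $n$. Otherwise $0\le r_n<\alpha_n(b_n-\varepsilon)$ along a subsequence, and along it
$$\phi(z_n,u)<\phi(w,u)-\varepsilon,\qquad r_n\le\alpha_n\phi(w,u)\to0.$$
By the first inequality these $z_n$ are bounded. Passing to a further subsequence, we have $z_n\rightharpoonup z$ with $\phi(z,u)\le\phi(w,u)-\varepsilon$. By the second inequality and (2.1),
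$$s_n\to0,\qquad z_n-\rho_n\to0,\qquad x_n-Sz_n\to0.$$
Property (b) gives $z\in VI(C,A)$ and $x_n-\rho_n\to0$. Hence $z_n-Sz_n\to0$, so $z\in F(S)$. Thus $z\in\Omega$, contrary to the minimality of $w$. This proves the claim.

By (3.5), $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ from some index $N$ on. Since $\sum_n\alpha_n=\infty$,
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\to0.$$
As $\varepsilon$ is arbitrary, $a_n\to0$, and $x_n\to w$ by (2.1). This holds for every minimizer $w$, so the minimizer is unique and $w=\Pi_\Omega u$. □

**Corollary 3.1.** *Let $A$ be continuous and monotone on $C$, with $VI(C,A)\neq\emptyset$. Replace the last line of (3.1) by $x_{n+1}=z_n$. If $\zeta>0$ and (i) or (ii) holds, then $x_n\to\Pi_{VI(C,A)}u$.*

*Proof.* Step 1 is unchanged. The first line of (3.4) gives (3.5) with $\alpha_n=\vartheta_n$ and $r_n=(1-\vartheta_n)(s_n+\phi(z_n,\rho_n))$. The rest of Step 2 applies with $\Omega=VI(C,A)$ and the statements about $S$ omitted. □

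We next show that Theorem 3.1(i) covers all parameter values for which the assertion of [5] is true.

**Proposition 3.1.** *Let $E\ne\{0\}$, $C=E$, $L>0$ and $\zeta\ge0$. Suppose that $p>2$, or $\zeta=0$, or $\zeta\ge1$. Then there are a monotone linear operator $A$ of norm $L$, a relatively nonexpansive $S$ with $\Omega\neq\emptyset$, and points $u,x_1$ for which (3.1) does not converge to a point of $\Omega$.*

*Proof.* Choose a unit vector $e$, put $e^*=G_pe$, and let $Ax=L\langle x,e^*\rangle e^*$. This operator is monotone, has norm $L$, and satisfies $VI(E,A)=\ker e^*$. Note that $G_p(te)=t^{p-1}e^*$ for $t\ge0$.

Suppose $p>2$ and $\zeta>0$. Take $S=I$ and $u=x_1=te$, where $t=(\zeta L)^{1/(p-2)}$. Then
$$G_px_1-\zeta Ax_1=(t^{p-1}-\zeta Lt)e^*=0.$$
So $y_1=0$, $Ay_1=0$ and $C_1=E$, whence $\rho_1=z_1=x_2=x_1$. By induction, $x_n=te\notin\Omega$ for every $n$.

If $\zeta=0$, take $S=I$ and $u=x_1=e$. Then $x_n=e\notin\Omega$ for every $n$.

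If $\zeta\ge1$, take $S=0$ and $u=x_1=e$. Then $\Omega=\{0\}$, whereas $G_px_{n+1}=\zeta G_px_n$ gives $\|x_n\|\ge1$ for every $n$. □

**Remark 3.1.** In Step 1 of its proof, [5] uses $ab\le\frac12(a^p+b^p)$ with $a=\|\rho_n-y_n\|$ and $b=\|x_n-y_n\|$. For $p>2$, this fails whenever $0<a=b<1$. Its purpose there is to derive (3.2), which Theorem 3.1(ii) takes as a hypothesis.

To handle all Lipschitz monotone operators when $p>2$, it suffices to recompute $\rho_n$ whenever (3.2) fails. We use the safeguard
$$\begin{cases}
\bar y_n=\operatorname*{argmin}_{v\in C}\big\{\tfrac12\|v-x_n\|^2+\zeta\langle v,Ax_n\rangle\big\};\\
g_n=G_2(x_n-\bar y_n)-\zeta(Ax_n-A\bar y_n);\\
H_n=\{v\in E:\langle v-\bar y_n,g_n\rangle\le0\};\\
\rho_n=\Pi_{H_n}x_n.
\end{cases}\tag{3.6}$$
The point $\bar y_n$ is well defined because the function minimized is continuous, strictly convex and coercive.

**Theorem 3.2.** *Let $p\ge2$, let $A$ be $L$-Lipschitz on $E$ and monotone on $C$, and let $S$ be relatively nonexpansive with $\Omega\ne\emptyset$. Fix $0<\zeta<\min\{1,1/L\}$ and $\mu\in[0,1)$. In (3.1), before computing $z_n$, redefine $\rho_n$ by (3.6) at every index where (3.2) fails, and optionally at any other index. Then $x_n\to\Pi_\Omega u$ strongly.*

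*Proof.* By Step 2 above, it suffices to verify (a) and (b) for some numbers $s_n\ge0$. Step 1 does this for the unchanged indices. A subsequence in (b) can be split into changed and unchanged indices, so we need only treat the changed ones. For these, put $s_n=\phi(\rho_n,x_n)$.

The optimality condition for $\bar y_n$ and monotonicity give
$$\langle v-\bar y_n,g_n\rangle\le\zeta\langle v-\bar y_n,A\bar y_n\rangle\le\zeta\langle v-\bar y_n,Av\rangle,\quad\forall\,v\in C.\tag{3.7}$$
Thus $VI(C,A)\subset H_n$, and (2.2) gives (a).

Put $\delta_n=\|x_n-\bar y_n\|$. Then $\|g_n\|\le(1+\zeta L)\delta_n$ and, since $\rho_n\in H_n$,
$$(1-\zeta L)\delta_n^2\le\langle x_n-\bar y_n,g_n\rangle\le\langle x_n-\rho_n,g_n\rangle\le(1+\zeta L)\delta_n\|x_n-\rho_n\|.$$
Suppose $s_n\to0$ and $\rho_n\rightharpoonup z$ along a subsequence. Then $x_n-\rho_n\to0$ by (2.1), so $\delta_n\to0$, $g_n\to0$ and $\bar y_n\rightharpoonup z\in C$. Passing to the limit in (3.7) and applying Lemma 2.1 proves (b). □

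**Remark 3.2.** For $E\neq\{0\}$, taking $x=0$ in (2.1) gives $d_p\le1$. Theorem 3.2 therefore covers all the data allowed in [5, Theorem 3.1] with $0<\zeta<1$. For such data with $p=2$, the choice $\mu=\frac12$ never requires the safeguard.

## 4. Numerical Illustration

We give two exact computations in $E=C=L_5([-1,1])$ with $p=5$, the setting of the experiment in [5].

**Example 4.1.** Let $e$ be the constant function $2^{-1/5}$, and let $Ax$ be the constant function $2^{-8/5}\int_{-1}^1x(t)\,dt$. This is the operator of Proposition 3.1 with $L=1$. Take $S=I$, $0<\zeta<d_5/5$ and $u=x_1=\zeta^{1/3}e$. The set $\Omega$ consists of the functions of mean zero, but (3.1) stays at $x_1$ forever.

Now use (3.6) at every index. Then $x_n$ remains a positive multiple of $e$, and $\bar y_n=\rho_n=(1-\zeta)x_n$. The numbers $\sigma_n=\|x_n\|^4$ satisfy
$$\sigma_{n+1}=\big(\zeta+(1-\vartheta_n)(1-\zeta)^5\big)\sigma_n+(1-\zeta)\vartheta_n\sigma_1.$$
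Since $\zeta+(1-\zeta)^5<1$ and $\vartheta_n\to0$, we get $x_n\to0=\Pi_\Omega u$.

**Example 4.2.** The experiment in [5] takes $A=2G_5$, $S=\frac12I$ and $\zeta=0.4$. With $G_5$ understood as in Definition 2.1, the identity
$$p\langle\rho-y,G_px-G_py\rangle=\phi(\rho,y)+\phi(y,x)-\phi(\rho,x)$$
gives (3.2) with $\mu=0.8$. By Theorem 3.1(ii), the unmodified method converges for these data.

## 5. Conclusion

The theorem of [5] holds precisely when $p=2$ and its step size also satisfies $0<\zeta<1$. In that range it follows from four applications of the three-point inequality and one weak compactness argument. For $p>2$ and $0<\zeta<1$, the same argument gives strong convergence under (3.2). With the safeguard (3.6) and $\zeta<1/L$, it does so for every $L$-Lipschitz operator monotone on $C$.
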